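# Jump of the Optimal Cost at the Start of a Continuation Method for Launch Vehicle Systems under Constant Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonalli, Hérissé and Trélat maximize the final speed of a launch vehicle by a continuation that multiplies gravity, thrust and Earth curvature terms by a parameter $\lambda\in[0,1]$. We ask whether the starting problem $\lambda=0$ is the limit of the problems $\lambda>0$. We assume constant gravity, free final time, no ceiling, and ground tracks confined to a compact latitude–longitude rectangle. We prove that the optimal cost $V(\lambda)$ tends to $\min\{V(0),W\}$, where $W$ is the cost of leaving the atmosphere vertically and re-entering it vertically. If $W<V(0)$, every continuous branch of extremals is non-optimal for all small $\lambda>0$. This occurs for one of their three test cases. For sufficiently large aerodynamic coefficients, it occurs whenever the range exceeds $\pi$ scale heights. For the same test case at $\lambda=1$, assuming a launch mass of 400 kg (the mass is not given), we construct a trajectory with final speed at least 920 m/s. The reported optimum is 851.6 m/s.

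## 1. Introduction

Steering a launch vehicle to a prescribed position and direction with the largest possible speed is a standard problem of optimal guidance. *Shooting methods* solve its necessary conditions accurately but need a good initial guess. A *continuation method* supplies one by deforming an easy problem into the real one. In [1], Bonalli, Hérissé and Trélat obtain the easy problem by removing gravity, thrust and Earth curvature terms. They derive an analytical guess for it and then restore these terms with a parameter $\lambda$. The strategy is developed further in [2].

The usual justification of such methods is a *feasibility theorem*: under compactness assumptions, and without conjugate points or singular minimizers, solutions can be followed along the deformation [7], [9]. Continuity of optimal extremals has been proved for other deformations, such as the introduction of delays [3]. Some difficulties are also known. A thrust continuation may have to switch between solution curves [8], and a guidance problem with free final time may have no minimizer [5]. Gravity-free flight itself is classical [4]. To our knowledge, it has not been asked whether the gravity-free problem of [1] is the limit of the problems that it initializes.

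In this paper we answer this question for constant gravity, free final time, unbounded altitude and ground tracks in a compact rectangle away from the poles. Any positive gravity turns a nearly vertical climb into a nearly vertical descent at almost no cost. Moreover, a very small tilt moves the re-entry point anywhere in the rectangle. We prove that this is the only effect of gravity that survives as $\lambda\to0$, which gives the exact limit of the optimal cost (Theorem 1). For large aerodynamic coefficients, the cost jumps at all ranges above $\pi$ scale heights. With terrestrial data, this constant cannot be lowered to $3.1$ (Theorem 2).

The cost also jumps for scenario $S_2$ of [1] (Proposition 2). For that scenario the same maneuver remains advantageous with the complete dynamics. Assuming a launch mass of 400 kg, it beats the value that both the indirect and the direct method return in [1] (Theorem 3). This last result also holds for inverse-square gravity.

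Section 2 recalls the dynamics and the continuation. Section 3 determines the limit of the optimal cost. Section 4 treats the critical range and the test case, and Section 5 gives conclusions and perspectives.

## 2. Dynamics, Continuation and Simplified Problem

### 2.1 Physical Model

The state consists of the radius $r$, the latitude and longitude $y=(L,l)$, the speed $v>0$ and the direction
$$T=(\cos\gamma\cos\chi,\ \cos\gamma\sin\chi,\ \sin\gamma)\in S^2,$$
where $\gamma$ is the path angle and $\chi$ the azimuth. Using $T$ removes the coordinate singularity at the vertical $\mathbf e=(0,0,1)$. The control is the normalized lift vector $\mathbf u\perp T$.

The continuation system of [1, Section 4.1], with $\lambda$ written for $\lambda_1$, is
$$\dot r=vT_3,\qquad \dot L=\frac{vT_1}{r},\qquad \dot l=\frac{vT_2}{r\cos L},\tag{1}$$
$$\dot v=-Dv^2+\lambda\big(a\cos(\alpha_{\max}|\mathbf u|)-gT_3\big),\qquad D=d+\eta c|\mathbf u|^2,\tag{2}$$
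$$\dot T=vc\,\mathbf u+\lambda\Big[\frac av S(\mathbf u)+\Big(\frac vr-\frac gv\Big)(\mathbf e-T_3T)+\frac vrT_2\tan L\;\mathbf e\times T\Big],\tag{3}$$
where $S(\mathbf u)=\sin(\alpha_{\max}|\mathbf u|)\,\mathbf u/|\mathbf u|$.

The mass is $m=m_0-\lambda q_0\min(t,t_{sw})$, with $q_0t_{sw}<m_0$, and we put $\mu=m_0/m$. The thrust acceleration is $a=v_eq_0/m$ until time $t_{sw}$ and zero afterwards. The aerodynamic coefficients are inversely proportional to the mass:
$$d=\mu\bar d,\qquad c=\mu\bar c,\qquad(\bar d,\bar c)=(d_0,c_0)\,e^{-(r-r_T)/h}.$$
Here $r_T$ is the radius of the planet and $h$ the scale height. **Gravity $g>0$ is constant**, except in Lemma 4 and Theorem 3.

Suppose that the lift lies in the vertical plane of flight, with signed magnitude $u$, and let $\sigma$ be the angular length of the ground track. Then (2) and
$$\dot r=v\sin\gamma,\quad\dot\sigma=\frac{v\cos\gamma}r,\quad\dot\gamma=vcu+\lambda\Big[\frac av\sin(\alpha_{\max}u)+\Big(\frac vr-\frac gv\Big)\cos\gamma\Big]\tag{4}$$
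form a closed system. Whatever $u$ is, the ground track solves
$$L_\sigma=\cos\chi,\qquad l_\sigma=\frac{\sin\chi}{\cos L},\qquad\chi_\sigma=\lambda\sin\chi\tan L.\tag{5}$$
It is a loxodrome for $\lambda=0$ and a great circle for $\lambda=1$.

### 2.2 Optimal Control Problems

Fix a compact rectangle $B\subset(-\frac\pi2,\frac\pi2)\times\mathbb R$, which may be arbitrarily large. The flight domain is $\{r\ge r_T,\ y\in B\}$. A *mission* consists of an initial state $(r_0,y_0,T_0,v_0)$ and a target $(r_f,y_f,T_f)$, with both positions in the interior of the domain.

A solution of (1)–(3) with square integrable control is *admissible* if it performs the mission within the domain. As in [1], the control is not bounded and the final time $t_f$ is free. The cost and its infimum are
$$J=\ln\frac{v_0}{v(t_f)},\qquad V(\lambda)=\inf J.$$
We do not assume that the infimum is attained.

### 2.3 The Simplified Problem in Terms of Air Mass

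Primes denote derivatives with respect to arclength $s$. A *path* is a curve $(r,y,T)(s)$ in the flight domain that satisfies (1) with $v=1$ and has $T\in H^1_{loc}$. Reversing $s$ and the sign of $T$ gives another path.

Define a constant $\nu$, a normalized density $\rho$ and the *air mass* $\tau$ by
$$\nu=\sqrt{\eta d_0/c_0},\qquad\rho(r)=h\sqrt{\bar d\bar c/\eta},\qquad d\tau=\rho\,ds/h.$$
Then $\rho_\tau=-T_3$. We write $\rho_0=\rho(r_0)$ and $\rho_f=\rho(r_f)$. The *energy* of a path is
$$E=\frac1\nu\int\Big(\bar d+\frac\eta{\bar c}|T'|^2\Big)ds=\int\big(1+|T_\tau|^2\big)\,d\tau.$$
For $\lambda=0$ we have $T'=\bar c\,\mathbf u$ and $J=\nu E$. Hence $V(0)/\nu$ is the infimum of $E$ over the paths performing the mission.

## 3. Limit of the Optimal Cost

### 3.1 Flight below a Fixed Altitude

At bounded altitude, the terms containing $\lambda$ are a regular perturbation.

**Lemma 1.** *Consider paths in $\{r\le R\}$ with $E\le C_0$, and initial speeds in a compact subset of $(0,\infty)$. For small $\lambda$, each such path can be flown exactly, from any initial time. On every initial portion, $\ln v$ decreases by $\nu E+O(\lambda)$, where $E$ is the energy of that portion. The estimates are uniform. The same holds for a prescribed profile $\gamma(s)$ in (2), (4).*

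**Proof.** The lengths are at most $hC_0/\rho(R)$. While $v$ stays in a compact subset of $(0,\infty)$, equation (3) reads
$$T'=c\,\mathbf u+\lambda av^{-2}S(\mathbf u)+O(\lambda),$$
where the last term is orthogonal to $T$ and independent of $\mathbf u$. The map $S$ is bounded and Lipschitz. For small $\lambda$ there is therefore a unique solution $\mathbf u=T'/c+O(\lambda)$, which is Lipschitz in $v$.

We insert this feedback in (2) and integrate together with $t'=1/v$, before and after $t_{sw}$. Since $\mu=1+O(\lambda)$,
$$(\ln v)'=-\bar d-\eta|T'|^2/\bar c+O(\lambda)(1+|T'|^2).$$
This gives the estimate and keeps $v$ in a compact subset of $(0,\infty)$. □

**Lemma 2.** *Fix $R$ and $C_0$. For small $\lambda$, every admissible trajectory with $J\le C_0$ satisfies $J\ge\nu E_{\le R}-C\lambda$. Here $E_{\le R}$ is the energy of the part of its path in $\{r\le R\}$, and $C$ does not depend on the trajectory.*

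**Proof.** Put $\tilde v=(v^2+2\lambda gr)^{1/2}$. By (2),
$$\dot{\tilde v}\le\lambda a-Dv^3/\tilde v.\tag{6}$$
Since $\int a\,dt$ is bounded, $v_0e^{-C_0}-O(\lambda)\le\tilde v\le v_0+O(\lambda)$ throughout the flight. Dividing (6) by $\tilde v$ and integrating gives
$$\int(v/\tilde v)^2D\,ds\le J+O(\lambda).$$
On $\{r\le R\}$ we have $v/\tilde v=1+O(\lambda)$ and $1+|\mathbf u|^2\le CD$. There, (3) also gives $|T'|\le c|\mathbf u|+O(\lambda)$. Hence $\bar d+\eta|T'|^2/\bar c\le(1+O(\lambda))D$ on this set, and the claim follows. □

### 3.2 Vertical Escapes

An *escape* is an infinite path that ends with an upward vertical ray over an interior point of $B$. Such a ray has finite energy. Let $E^+$ and $E^-$ be the infima of the energy over the escapes from $(r_0,y_0,T_0)$ and from $(r_f,y_f,-T_f)$ respectively. We define
$$W=\nu(E^++E^-).$$
The two escapes are chosen independently, and their rays need not coincide.

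Let $E_R^\pm$ be the corresponding infima over the paths that reach radius $R$, in any direction. The next lemma shows that climbing very high is no cheaper than escaping vertically.

**Lemma 3.** *As $R\to\infty$, $E_R^\pm$ increases to $E^\pm$.*

**Proof.** We treat $E^+$. Clearly $E_R^+$ increases to some $E_\infty\le E^+$.

Take paths reaching radii $R_n\to\infty$, with energies tending to $E_\infty$, and parametrize them by air mass. Their total air masses are bounded. Their directions $T_n$, extended by constants, are bounded in $H^1$. Along a subsequence the air masses converge, and $T_n\to T$ uniformly and weakly in $H^1$.

The function $\rho(\tau)=\rho_0-\int_0^\tau T_3$ has a first zero $\tau_*$, which is at most the limit of the air masses. On compact subsets of $[0,\tau_*)$ the positions converge. The limit is an infinite path with $r\to\infty$ and $E\le E_\infty$.

Along this path $r\le r_0+s$, so $\int ds/r=\infty$. If $T_1(\tau_*)\ne0$, then $L$ is unbounded by (1). If $T_2(\tau_*)\neq0$, then $l$ is unbounded. Both are excluded, and $\rho>0$ before $\tau_*$, so $T(\tau_*)=\mathbf e$.

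It remains to straighten this path. Above a large radius $\hat r$ we have $T_3\ge1/2$, and the path is a graph $y(r)$. Let $\hat E$ be its energy above $\hat r$ and put $\hat\rho=\rho(\hat r)$. The remaining air mass is at most $2\hat\rho$, so the Cauchy–Schwarz inequality gives
$$|T-\mathbf e|\le\omega:=(2\hat\rho\hat E)^{1/2}\quad\text{for }r\ge\hat r.$$
Choose $y_*$ in the interior of $B$ with $\hat r|y_*-y(\hat r)|\le h\omega$. Since $(rL_r,\,r\cos L\;l_r)=(T_1,T_2)/T_3$, we have on $[\hat r,\hat r+h]$
$$r|y-y_*|\le C\omega,\qquad r|y_r|\le C\omega,\qquad r|y_{rr}|\le C(|T'|+\omega),$$
with $C$ independent of $\hat r$.

Fix a smooth function $\zeta:[0,h]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $h$. On this layer replace $y$ by $y_*+\zeta(r-\hat r)(y-y_*)$, and then continue vertically. The new curve stays over $B$ by convexity and satisfies the same three bounds. Its curvature on the layer is therefore at most $C(|T'|+\omega)$. Its energy above $\hat r$ is at most
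$$C(\hat\rho+\hat E+\omega^2/\hat\rho)=C(\hat\rho+3\hat E),$$
which tends to $0$ as $\hat r\to\infty$. Thus $E^+\le E_\infty$. □

In particular, every path from the initial state with $r\to\infty$ gives an upper bound for $E^+$. Let $\varphi$ be the angle between $T$ and $\mathbf e$, and let $\theta$ be its initial value.

If $0<\theta\le\pi/2$, take a constant azimuth and $\varphi_\tau=-k$, with $k=\sin\theta/\rho_0$. Then $\sin\varphi=k\rho$, so $\varphi$ and $\rho$ vanish together. The ground track has length at most $\int h\sin\varphi\,d\tau/\rho=h\theta$. If it lies in $B$, then
$$E^+\le\frac{\rho_0\,\theta}{\sin\theta}+\frac{\theta\sin\theta}{\rho_0}.\tag{7}$$

In sufficiently dense air, $E^+$ is given exactly by elliptic integrals, and so is $E^-$. The optimal arc is a free-range extremal of the classical kind studied in [4].

**Proposition 1.** *Let $0<\theta<\pi$ and $\rho_0\ge0.76$. There is a unique $Q\in(-1,1)$ such that*
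$$\rho_0=\int_0^\theta\frac{\cos\varphi\,d\varphi}{\sqrt{1-Q\cos\varphi}}.$$
*If the arc of constant azimuth with $\varphi_\tau=-\sqrt{1-Q\cos\varphi}$ stays in the flight domain, then*
$$E^+=Q\rho_0+2\int_0^\theta\sqrt{1-Q\cos\varphi}\,d\varphi.$$

**Proof.** The first integral increases strictly with $Q$ and tends to $+\infty$ as $Q\to1$. At $Q=-1$ it is at most its value for $\theta=\pi/2$, which is $2-\sqrt2\ln(1+\sqrt2)<0.76$. This determines $Q$.

Along any escape, $\int\cos\varphi\,d\tau=\rho_0$ and
$$1+|T_\tau|^2\ge Q\cos\varphi+2\sqrt{1-Q\cos\varphi}\,|\varphi_\tau|.$$
Integration gives the lower bound. Equality holds along the stated arc, on which $\rho$ is positive until it vanishes at $\varphi=0$. Lemma 3 gives the upper bound. □

### 3.3 Coasting Arcs

Two escapes will be joined by an arc without lift. The constants below are explicit because they are used again at $\lambda=1$.

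**Lemma 4.** *Let $0<\lambda\le1$, $u=0$ and $t\ge t_{sw}$. Start (2), (4) upwards at radius $r_1$, with speed $v_1$ and $\cos\gamma=\varepsilon\in(0,\frac15]$. Allow $g$ to be a smooth function of $r$, with $0.9\bar g\le g\le\bar g$ at all radii $r\geq r_1$ permitted by the initial mechanical energy. Assume that $v_1^2\le0.9\bar gr_1$ and $\delta:=h\,d(r_1)\le\frac1{50}$.*

*Then the vehicle returns to $r_1$ with $0<\cos\gamma\le\varepsilon$ and with speed in $[e^{-3\delta}v_1,v_1]$. The return state and the angle $\sigma$ covered depend continuously on $(\varepsilon,v_1)$. If $r_a$ is the apogee radius, then*
$$r_a\ge r_1+\frac{0.46\,v_1^2}{\lambda\bar g},\qquad\varepsilon\ln\frac{r_a}{r_1}\le\sigma\le\frac{2.5\,\varepsilon v_1^2}{\lambda\bar gr_1},\tag{8}$$
$$\sigma\ge2\varepsilon e^{-3\delta}\sqrt{1-\varepsilon^2-3\delta}\;\frac{v_1^2}{\lambda\bar g}\,\frac{r_1}{r_a^2}.\tag{9}$$

**Proof.** Count time from the start of the arc. Put $v_x=v\cos\gamma$, $v_z=v\sin\gamma$ and $F=\int_0^t d(r)v\,dt$. The equations give
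$$e^Fr^\lambda v_x=\text{const},\qquad\dot v_z=-d(r)vv_z-\lambda(g-v_x^2/r).$$
The mechanical energy decreases. Above $r_1$ we therefore have $v\le v_1$, $0<v_x\le\varepsilon v_1$ and $0.8\bar g\le g-v_x^2/r\le\bar g$.

*Ascent.* Here $\dot v_z\le-0.8\lambda\bar g$. The apogee is reached at a time $t_a\le v_1/(0.8\lambda\bar g)$, and $H:=r_a-r_1\ge0.4\lambda\bar gt_a^2$. Integrating $\frac{d}{dr}(v_z^2/2)\ge-d(r)v_1^2-\lambda\bar g$ gives
$$2\lambda\bar gH\ge(1-\varepsilon^2-2\delta)v_1^2\ge0.92\,v_1^2.\tag{10}$$
Hence $t_a/H\le(0.4\lambda\bar gH)^{-1/2}\le2.5/v_1$. By concavity, $r\ge r_1+Ht/t_a$. Using $v\le v_z+\varepsilon v_1$, we get
$$F(t_a)\le\delta+\varepsilon v_1\delta\,t_a/H\le1.5\,\delta.$$

*Descent.* Here $\dot v_z\le d(r_1)v_1|v_z|-0.8\lambda\bar g$. Thus $v_z$ stays negative and is eventually bounded away from zero. The vehicle returns to $r_1$ in finite time and transversally, which gives the continuity.

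On both branches,
$$\frac{d\ln\cos\gamma}{dr}=\lambda\Big(\frac g{v^2}-\frac1r\Big)\ge0.$$
At equal altitude, the speed is smaller on the descent. Integrating down from the apogee shows that $\cos\gamma$ is smaller there too. The descent therefore contributes no more than the ascent to $F$ and to $\sigma$. In particular, $F\le3\delta$.

The speed bound follows because $e^{2F}(v^2+2\lambda\int_{r_1}^rg)$ is nondecreasing. On the ascent $\cos\gamma\ge\varepsilon$, so $\varepsilon\ln(r_a/r_1)\le\sigma\le2\varepsilon v_1t_a/r_1$. Together with (10), this proves (8).

*Duration.* On the ascent $\frac d{dt}(e^Fv_z)\ge-\lambda\bar ge^{1.5\delta}$, so $t_a\ge e^{-1.5\delta}\sqrt{1-\varepsilon^2}\,v_1/(\lambda\bar g)$. On the descent $\dot v_z\ge-\lambda\bar g$, so the descent lasts at least $\sqrt{2H/(\lambda\bar g)}$. With (10), both durations are at least $\sqrt{1-\varepsilon^2-3\delta}\,v_1/(\lambda\bar g)$. Since $\dot\sigma\ge\varepsilon v_1e^{-3\delta}r_1/r_a^2$, we obtain (9). □

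### 3.4 The Limit Formula

**Theorem 1.** *In the setting of Section 2 (constant gravity, free final time, no ceiling, compact rectangle $B$), every mission satisfies*
$$\lim_{\lambda\to0^+}V(\lambda)=\min\{V(0),W\}.$$

**Proof.** *Upper bound.* Lemma 1 gives $\limsup V(\lambda)\le V(0)$.

Next take nearly optimal escapes $P^\pm$, with rays over $y^\pm$. We may assume $y^+\ne y^-$, since a small sideways shift of one ray changes the energy arbitrarily little.

For $\lambda=0$, the solutions of (5) are straight lines in Mercator coordinates. One of them joins $y^+$ to $y^-$ in the interior of $B$. Near it, the map from the initial azimuth and the length to the end point is a local diffeomorphism. By the implicit function theorem, for small $\lambda$ a solution $\Gamma_\lambda$ of (5) joins $y^+$ to $y^-$ inside $B$. Its length $\sigma_\lambda$ has a finite positive limit.

Choose $R>r_0+2v_0t_{sw}$ so large that both escapes have joined their final rays at or below radius $R$. We also require that Lemma 4 apply at $r_1=R+h$ for all $v_1\le2v_0$ and $\varepsilon\le\rho(R)$. For $0<\varepsilon\le\rho(R)$, fly five legs:

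1. Follow $P^+$ up to radius $R$ on its final ray.
2. Climb to $R+h$ with $\cos\gamma=\varepsilon(r-R)/h$, leaving the vertical along $\Gamma_\lambda$.
3. Coast until the return to $R+h$, where $\cos\gamma=\varepsilon'\le\varepsilon$.
4. Descend to $R$ with $\cos\gamma=\varepsilon'(r-R)/h$.
5. Follow $P^-$ backwards.

For small $\lambda$ the speed stays below $2v_0$, so the engine stops during leg 1. Legs 2–4 are solutions of (2), (4), which do not involve the ground position.

The total angle covered by legs 2–4 is continuous in $\varepsilon$. By (8), it tends to $0$ as $\varepsilon\to0$ with $\lambda$ fixed. For $\varepsilon=\rho(R)$, again by (8), it tends to infinity as $\lambda\to0$. For small $\lambda$, some $\varepsilon$ therefore makes it equal to $\sigma_\lambda$. Leg 4 then ends vertically over $y^-$, and the five legs form an admissible trajectory.

The profiles of legs 2 and 4 have $|\gamma'|\le\varepsilon/h$. Their energy is at most $C(\rho(R)+\varepsilon^2/\rho(R))\le2C\rho(R)$. Lemmas 1 and 4 give
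$$\limsup_{\lambda\to0}V(\lambda)\le\nu E(P^+)+\nu E(P^-)+C'\rho(R),$$
with $C'$ independent of $R$. Letting $R\to\infty$ and optimizing the escapes gives $\limsup V(\lambda)\le W$.

*Lower bound.* Fix $R>\max(r_0,r_f)$ and consider an admissible trajectory with $J\le V(0)+1$. If it stays in $\{r\le R\}$, Lemma 2 gives
$$J\ge V(0)-C_R\lambda.\tag{11}$$
Otherwise, its portions before the first passage and after the last passage at radius $R$ are disjoint and lie in $\{r\le R\}$. Lemma 2 then gives
$$J\ge\nu(E_R^++E_R^-)-C_R\lambda.\tag{12}$$
Let $\lambda\to0$, then let $R\to\infty$ and use Lemma 3. □

The limit depends neither on the value of $g$ nor on the engine. The comparison between $W$ and $V(0)$ decides whether the simplified problem is a valid starting point.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(i) If $W<V(0)$, every family of admissible trajectories whose altitude or flight time stays bounded as $\lambda\to0$ satisfies*
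$$\liminf_{\lambda\to0^+}\big(J_\lambda-V(\lambda)\big)\ge V(0)-W>0.$$
*In particular, a branch of admissible shooting solutions that is continuous at $\lambda=0$ is non-optimal for all small $\lambda>0$.*

*(ii) If $V(0)<W$, trajectories with $J_\lambda-V(\lambda)\to0$ stay below a fixed altitude for small $\lambda$. Their paths form a minimizing family for the simplified problem.*

**Proof.** By (6) the speed is bounded, so a bounded flight time implies a bounded altitude. Then (11) gives (i). The final time is one of the shooting unknowns, so it is bounded along a continuous branch. For (ii), choose $R$ with $\nu(E_R^++E_R^-)>V(0)$. Then (12) is impossible for small $\lambda$, and Lemma 2 concludes. □

## 4. Missions for Which the Optimal Cost Jumps

### 4.1 Critical Range

Let $X$ be the great-circle distance on the ground between $y_0$ and $y_f$. Multiply $d_0$ and $c_0$ by a factor $N$, which amounts to making the air denser or the wings larger. This multiplies $\rho$ by $N$ and leaves $\nu$ unchanged.

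**Theorem 2.** *Fix the two end positions.*

*(i) If $X>\pi h$, there is $N_0$ such that $W<V(0)$ for all $N\ge N_0$ and all $T_0,T_f$.*

*(ii) Let $h=7.5$ km and $r_T\ge6370$ km. Assume that both end altitudes are at most 20 km and that the short great-circle arc from $y_0$ to $y_f$ lies in the interior of $B$. If $0<X\le3.1h$, then for any $T_0,T_f$ we have $V(0)<W$ for all large $N$.*

In this limit, the transition on Earth thus lies between 23.2 and 23.6 km. The end portions are handled below by the Modica–Mortola inequality, as in Miura's analysis of elastic curves [6].

**Proof.** (i) Let $\theta^+$ and $\theta^-$ be the angles of $T_0$ and $-T_f$ with $\mathbf e$, and put $b(\theta)=2\int_0^\theta\sqrt{1-\cos\varphi}\,d\varphi$.

Fix $Q\in(0,1)$. Turn to the vertical with $\varphi_\tau=-\sqrt{1-Q\cos\varphi}$, and then climb. The turn has length $O(1/N)$, so it stays in the domain for large $N$. This escape has energy $\rho_0+\int(1-\cos\varphi+\varphi_\tau^2)\,d\tau$. The integral tends to $b(\theta^+)$ as $Q\to1$, uniformly in $\theta^+$. Hence, as $N\to\infty$,
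$$W/\nu\le\rho_0+\rho_f+b(\theta^+)+b(\theta^-)+o(1).\tag{13}$$

Now take any path performing the mission. Put $x=r_T\sigma/h$ and write $X/h=\pi+2\xi$. Since $r\ge r_T$,
$$d\tau^2\ge d\rho^2+\rho^2dx^2,$$
and the right side is the Euclidean metric in polar coordinates.

Consider a portion on which $x$ increases by at least $\pi+\xi$, with end densities $\rho_1,\rho_2$ and least density $\rho_{\min}$. Its first and last quarter turns have Euclidean lengths at least $\rho_1$ and $\rho_2$. Its air mass is therefore at least
$$\rho_1+\rho_2+\xi\rho_{\min}.\tag{14}$$
In particular, the total air mass tends to infinity with $N$.

Fix $M$ and remove a portion of air mass $M$ at each end. On these two portions $x$ increases by $O(M/N)$. For large $N$, (14) thus applies to the middle portion, and $\rho_1,\rho_2\ge7$.

The first portion has energy $\rho_0-\rho_1+I$, where $I=\int_0^M(1-\cos\varphi+|T_\tau|^2)\,d\tau$. If $I<b(\theta^+)$, then $\varphi$ takes a value $\varphi_*$ with $1-\cos\varphi_*\le b(\pi)/M$. Since the integrand is at least $2\sqrt{1-\cos\varphi}\,|\varphi_\tau|$, we get $I\ge b(\theta^+)-b(\varphi_*)$. In all cases $I\ge b(\theta^+)-\epsilon_M$, where $\epsilon_M\to0$ as $M\to\infty$. The last portion is treated in the same way.

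We claim that the middle portion has energy at least $\rho_1+\rho_2+\min(\xi,\frac1{25})$. If $\rho_{\min}\ge1$, this follows from (14).

Otherwise the least density is attained at an interior point, where $T_3=0$. The air mass is at least $\rho_1+\rho_2-2+\int(1-|T_3|)\,d\tau$, which proves the claim if this integral is at least $3$. If it is less than $3$, then $|T_3|$ reaches $1/2$ within air mass $6$ after that point. This forces $\int|T_\tau|^2d\tau\ge(\pi/6)^2/6>\frac1{25}$, and (14) again gives the claim.

Adding the three portions,
$$V(0)/\nu\ge\rho_0+\rho_f+b(\theta^+)+b(\theta^-)+\min(\xi,\tfrac1{25})-2\epsilon_M.$$
Choosing $M$ and then $N$ large, and comparing with (13), proves (i).

(ii) Put $\psi_1=\frac{3.13}{3.1}X/h\le3.13$. In polar coordinates $(\rho,\psi)$, take the chord from $(\rho_0,0)$ to $(\rho_f,\psi_1)$. Place it over the great circle by setting $\sigma=X\psi/(r_T\psi_1)$. The resulting path does not depend on $N$.

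On the chord, $\min(\rho_0,\rho_f)\cos1.565\le\rho\le\max(\rho_0,\rho_f)$. The altitude is therefore positive and below 59 km, so $r/r_T<3.13/3.1$. It follows that $r\,d\sigma/h\le d\psi$. The air mass is thus at most the length of the chord, which is less than $\rho_0+\rho_f$.

Short modifications at the ends match $T_0$ and $T_f$ and preserve this strict inequality. For this fixed path, the air mass is proportional to $N$ and $\int|T_\tau|^2d\tau$ is proportional to $1/N$. For large $N$ we obtain $E<\rho_0+\rho_f\le E^++E^-$. □

### 4.2 Test Case near the Start of the Continuation

The jump also occurs with the actual data of [1, Section 4.2]. In SI units these are
$$c_0=7.5\cdot10^{-4},\quad d_0=5\cdot10^{-5},\quad\eta=0.442,\quad h=7500,\quad v_0=1000,$$
$$q_0=10,\quad t_{sw}=20,\quad v_e=1500,\quad\alpha_{\max}=\pi/6.$$
As in Section 2, we read $c_0$ and $d_0$ as values at the launch mass. Scenario $S_2$, which [1] solves by the continuation on $\lambda$ alone, is the following.

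| | $r-r_T$ | $r_TL$ | $r_Tl$ | $\gamma$ | $\chi$ |
|---|---|---|---|---|---|
| start | 3000 | 5454661 | 46086 | $\pi/4$ | $0$ |
| target | 12000 | 5485000 | 36178 | $-\pi/4$ | $-\pi/2$ |

We take $r_T$ between 6370 and 6380 km, and any rectangle $B$ containing the ground points within 50 km of the start. The normalized data are $\nu\approx0.17166$, $\rho_0\approx1.46436$ and $\rho_f\approx0.44106$.

**Proposition 2.** *For $S_2$ with constant gravity and any launch mass $m_0>q_0t_{sw}$,*
$$W<3.755\,\nu<\tfrac{4\pi}3\nu\le V(0).$$
*For all small $\lambda>0$, a final speed above 524 m/s is attainable. Any family of admissible trajectories with bounded flight time has final speed below 488 m/s for small $\lambda$.*

**Proof.** Applying (7) at both ends with $\theta=\pi/4$ gives $E^++E^-<3.755$. Since $T_0\cdot T_f=-\frac12$, every path performing the mission has $E\ge2\int|T_\tau|\,d\tau\ge4\pi/3$. The speeds follow from Theorem 1 and (11). □

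### 4.3 Test Case with the Complete Dynamics

For $S_2$ at $\lambda=1$, the optimal final speed reported in [1] is 851.6 m/s. The launch mass is not given there. We assume $m_0=400$ kg, that is $q_0/m_0=0.025\ \mathrm{s}^{-1}$, which to our knowledge is the ratio used in [2]. The comparison with the reported speed depends on this assumption and on our reading of $c_0,d_0$.

**Theorem 3.** *Take the data of Section 4.2, with $\lambda=1$ and $m_0=400$ kg. Let $g$ be a smooth function of $r$ with $9\le g\le9.82\ \mathrm{m/s^2}$ at altitudes from 3 to 270 km. Then $S_2$ has an admissible trajectory with $|\mathbf u|\le0.42$ and final speed at least 920 m/s.*

The hypothesis on $g$ covers both constant and inverse-square terrestrial gravity.

**Proof.** We have $\mu=40/(40-t)$ and $a=37.5\mu$ until $t=20$, and $\mu=2$ afterwards.

*Step 1: construction.* Let $0<\varepsilon\le0.14$ and $\rho_c=0.02$, which corresponds to an altitude of 35.2 km. We fly five legs with the lift in the vertical plane. Except during the coast, $\cos\gamma$ is an affine function of $\rho$. Its slope is $k=\gamma_\tau$.

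| Leg | Density | Direction | $k$ |
|---|---|---|---|
| 1 | $\rho_0$ to $\rho_A\approx0.28585$ | $\gamma$ from $\pi/4$ to $\pi/2$ | $0.6$ |
| 2 | $\rho_A$ to $\rho_c$ | $\cos\gamma$ from $0$ to $\varepsilon$ | in $[-0.53,0]$ |
| 3 | below $\rho_c$ | coast with $u=0$ | |
| 4 | $\rho_c$ to $\rho_B\approx0.08750$ | $\cos\gamma$ from $\varepsilon'\le\varepsilon$ to $0$ | in $[-2.08,0]$ |
| 5 | $\rho_B$ to $\rho_f$ | $\gamma$ from $-\pi/2$ to $-\pi/4$ | $2$ |

The air mass is at most $1.58$ on legs 1–2 together, and at most $0.461$ on legs 4–5 together.

On the ascent, $v\le1000+1500\ln\mu\le1000+52\min(t,20)$. The engine therefore stops below 33.4 km, before the coast begins. The apogee is below $35.3\text{ km}+2040^2/18\text{ m}<270$ km, and $v^2<0.9\cdot 9.82\,r_T$ throughout.

Outside the coast, (4) requires
$$cu+\frac a{v^2}\sin(\alpha_{\max}u)=\frac{\rho\kappa}h,\qquad\kappa:=k+\Big(\frac g{v^2}-\frac1r\Big)\frac{h\cos\gamma}\rho.$$
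Put $u_*=\sqrt{d_0/(\eta c_0)}<0.3884$, so that $c=\mu\rho/(hu_*)$. The left side is increasing on $[-1,1]$. If $u_*|\kappa|<\mu$, the equation thus defines a smooth feedback on each side of $t=20$, and
$$|u|\le u_*|\kappa|/\mu,\qquad D\,ds\le\nu(\mu+\kappa^2/\mu)\,d\tau.\tag{15}$$

As long as $v\ge900$, we have $0\le h(g/v^2-1/r)\le0.091$. The ratio $\cos\gamma/\rho$ is at most $0.483$ on leg 1, at most $7$ on legs 2 and 4, and at most $1.604$ on leg 5. Hence:

- On legs 1–2, $|\kappa|\le0.645$, $|u|\le0.251$ and $\cos(\alpha_{\max}u)\ge0.99$.
- On legs 4–5, $|\kappa|\le2.15$, $|u|\le0.42$ and $\mu+\kappa^2/\mu\le4.32$.

Steps 2 and 3 show that $v$ never falls to $900$ on these four legs.

*Step 2: ascent.* As long as $v\ge900$, we have $\dot r\ge900/\sqrt2$, and so $\rho\le\rho_0e^{-0.084t}$. Whenever also $v\le1000$ and $t\le20$, (2) and (15) give
$$\dot v\ge\mu\big(27.3-47.6\,e^{-0.084t}\big).$$
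The negative part of the bracket is convex, equals $20.3$ at $t=0$ and vanishes for $t\ge7$. Since $\mu\le1.22$ on $[0,7]$, the speed falls below $1000$ by at most $1.22\cdot20.3\cdot3.5<87$. Thus $v>900$ during the burn.

Let $M(t)$ be the air mass that remains on legs 1–2. On leg 2, $M\le\rho/0.99$. On leg 1, with $\varphi=\pi/2-\gamma$,
$$M\le\varphi/0.6+0.269,\qquad\rho=\sin\varphi/0.6+\rho_A.$$
The inequality $M\le1.08\rho$ follows by convexity from the cases $\varphi=0$ and $\varphi=\pi/4$. Hence $\dot M=-\rho v/h\le-M/9$, and $M\le1.58\,e^{-t/9}$ during the burn.

Put $w=\mu+0.42/\mu$, which is nondecreasing and equals $2.21$ after the burn. Let $G(t)=\nu\int w\,d\tau$, where the integral covers what remains of legs 1–2. By (2) and (15),
$$\frac d{dt}\big(ve^{-G}\big)\ge(0.99a-9.82)\,e^{-G}\qquad(0\le t\le20).$$
We use the following bounds.

| Interval | $M$ at left end, at most | $w$, at most | $G$ at left end, at most | $\int(0.99a-9.82)\,dt$, at least |
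|---|---|---|---|---|
| $[0,5]$ | 1.580 | 1.511 | 0.469 | 149 |
| $[5,10]$ | 0.907 | 1.649 | 0.294 | 179 |
| $[10,15]$ | 0.521 | 1.863 | 0.185 | 221 |
| $[15,20]$ | 0.299 | 2.210 | 0.114 | 282 |

If $M_i,w_i$ are the entries of row $i$, the bound for $G$ comes from summation by parts: it is $\nu[w_iM_i+\sum_{j>i}(w_j-w_{j-1})M_j]$, rounded up. Consequently
$$v(20)e^{-G(20)}\ge1149e^{-0.469}+179e^{-0.294}+221e^{-0.185}+282e^{-0.114}>1286.$$
Moreover $M(20)\le0.172$. This gives $2G(20)\le0.131$ and $\rho\le M+\rho_c\le0.192$ at $t=20$, so $r(20)\ge r_f+6200$.

Put $U=v^2+2\int_{r_f}^rg$. After the burn and above $r_f$, we have $\dot U=-2Dv^3\ge-2DvU$. Thus $Ue^{-2G}$ is nondecreasing on the rest of legs 1–2, and there
$$U\ge1286^2+18\cdot6200\,e^{-0.131}>1323^2.$$
Below the coast, $2\int_{r_f}^rg\le456000$. So $v>1130$ from burnout to the start of the coast.

*Step 3: coast and descent.* Lemma 4 applies with $\bar g=9.82$ and $\delta=2\nu\rho_c=0.04\nu$. The coast therefore multiplies $\sqrt U$ by at least $e^{-0.12\nu}$.

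On legs 4–5 the remaining air mass is at least $\rho_f-\rho$. As long as $v\ge900$,
$$\sqrt U\ge1323\,e^{-\nu(0.12+4.32\cdot0.461)}\,e^{4.32\nu(\rho_f-\rho)}\ge920\,e^{4.32\nu(\rho_f-\rho)}.$$
Hence $U\ge920^2+1.25\cdot10^6(\rho_f-\rho)$. On the other hand, by convexity on $[\rho_c,\rho_f]$,
$$2\int_{r_f}^rg\le2\cdot9.82\,h\ln(\rho_f/\rho)\le1.09\cdot10^6(\rho_f-\rho).$$
Thus $v\ge920$ throughout legs 4–5, for every $\varepsilon\in(0,0.14]$.

*Step 4: reaching the target.* Leg 1 heads north and ends over a point $y^+$. Place leg 5 over the great circle that reaches the target heading west, and let $y^-$ be its initial ground point. Neither point depends on $\varepsilon$.

On both legs $\cos\gamma\le k\rho$, so each ground track has length at most $h\pi/4<5.9$ km. On leg 5 the latitude is at most that of the target, so $\cos L\ge0.65$. Hence $y^+$ and $y^-$ are distinct points of the coordinate rectangle with opposite corners $y_0$ and $y_f$. Their distance is at most $\sqrt{30.339^2+9.908^2}<32$ km.

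Fly legs 2–4 along the great circle from $y^+$ to $y^-$. Their ground range is continuous in $\varepsilon$ and tends to $0$ with $\varepsilon$. For $\varepsilon=0.14$, (9) shows that it is at least
$$0.28\cdot0.959\cdot\frac{1130^2}{9.82}\cdot\Big(\frac{6370}{6640}\Big)^2>32000\text{ m}.$$
For some $\varepsilon$, leg 4 therefore ends exactly over $y^-$. The azimuth jumps only where the flight is vertical, so $T$ is continuous. The trajectory is admissible. □

This trajectory rises above 90 km and lasts more than 220 s, whereas the solution in [1] lasts 36.6 s. It may be unsuitable in practice, but the problem as posed limits neither altitude nor time. We do not claim that it is optimal, and the theorem does not contradict local optimality of the computed solution.

## 5. Conclusions and Perspectives

For constant gravity and bounded ground tracks, the limit of the continuation of [1] has cost $\min\{V(0),W\}$, which may be smaller than the cost of its starting problem. In that case the branch being followed loses global optimality immediately, however small the continuation steps are. Agreement with a direct method does not rule this out, since the two methods agree on scenario $S_2$ in [1].

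The proofs suggest two remedies. If a ceiling is imposed for all $\lambda$, Lemmas 1 and 2 show that the optimal cost is continuous at $\lambda=0$. If high flight is allowed, two escapes joined by a coast give a second initial guess, which can be compared with the first.

Several questions remain open. Theorem 1 does not cover inverse-square gravity, for which a vehicle leaving the atmosphere at 1000 m/s falls back only when $\lambda$ exceeds about $0.008$. Without the rectangle $B$, several long ballistic arcs in opposite directions might lower the limit further. Finally, we have not shown that the second guess lies near a branch of extremals that can be followed up to $\lambda=1$.

## References

[1] R. Bonalli, B. Hérissé, E. Trélat. Analytical initialization of a continuation-based indirect method for optimal control of endo-atmospheric launch vehicle systems. arXiv:1703.05117, 2017.

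[2] R. Bonalli, B. Hérissé, E. Trélat. Optimal control of endo-atmospheric launch vehicle systems: geometric and computational issues. *IEEE Trans. Automat. Control* 65, 2020. arXiv:1710.11501.

[3] R. Bonalli, B. Hérissé, E. Trélat. Continuity of Pontryagin extremals with respect to delays in nonlinear optimal control. *SIAM J. Control Optim.* 57, 2019. arXiv:1805.11990.

[4] A. Busemann, N. X. Vinh, G. F. Kelley. *Optimum Maneuvers of Hypervelocity Vehicles.* NASA CR-1078, 1968.

[5] Z. Chen, T. Shima. Nonlinear optimal guidance for intercepting a stationary target. *J. Guid. Control Dyn.* 42, 2019.

[6] T. Miura. Elastic curves and phase transitions. *Math. Ann.* 376, 2020. arXiv:1710.05890.

[7] E. Trélat. Optimal control and applications to aerospace: some results and challenges. *J. Optim. Theory Appl.* 154, 2012.

[8] Y. Wang, X. Hou, F. Topputo. Thrust continuation of time-optimal orbital transfers with soft terminal conditions. *Astrophys. Space Sci.* 369:39, 2024.

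[9] J. Zhu, E. Trélat, M. Cerf. Geometric optimal control and applications to aerospace. arXiv:1701.06203, 2017.
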